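# Variance-robust preconditioners for optimal control problems with Lipschitz log-normal coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample average discretizations of robust quadratic optimal control problems produce saddle-point systems that couple all realizations of a random elliptic equation. Nobile and Vanzan proved that, for $H^1_0$ controls, an operator preconditioner is robust in the regularization parameter $\beta$. We show that its condition number can grow exponentially with the variance $\sigma^2$ of a log-normal coefficient, and we construct a block-diagonal preconditioner without this defect, for both $L^2$ and $H^1_0$ controls. Its Schur complement block needs two independent solves per sample and two shifted Laplace solves, with no inner iteration.

For log-normal fields with Lipschitz realizations, constant variance and a fixed nondegenerate correlation, the spectral bounds are independent of $\beta$, $\sigma$, the mesh size $h$ and the number of samples. This requires $h\le\min\{1,1/\sigma\}$ and a quadrature formula that integrates $O(1+\sigma^d)$ explicit random variables to within 50%. With high probability, $O(1+\sigma^{2d})$ importance samples achieve this. For arbitrary positive quadrature formulae, we bound the number of conjugate gradient iterations by a polynomial in the Lipschitz constant of the logarithm of the coefficient, assuming linear elements on a nonobtuse mesh that resolves this constant. These bounds depend explicitly on the weight of the variance penalty in the objective.

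## 1. Introduction

When the coefficients of a Partial Differential Equation (PDE) are uncertain, an Optimal Control Problem (OCP) has to minimize a statistical measure of the cost. A common numerical approach replaces expectations by a quadrature formula with $N$ nodes and positive weights. If the control must be chosen before the randomness is observed, the problem is called robust, and its $N$ state and $N$ adjoint equations are coupled through the control. We study preconditioners for this system when the regularization parameter $\beta$ is small and the variance $\sigma^2$ of the logarithm of the diffusion coefficient $\kappa$ is large.

The closest earlier work is that of Nobile and Vanzan [1], who analyse three preconditioners. The first, due to Kouri and Ridzal [2], treats the samples independently and deteriorates as $\beta\to0$. The second, $P_{\rm LR}$, is designed for $L^2$ controls, and its robustness in $\beta$ is observed but not proved. The third, $P_{\rm OP}$, is designed for $H^1_0$ controls and is proved to be $\beta$-robust in [1, Theorem 6.5], with constants involving $\mathbb E[1/\min\kappa]$ and $\mathbb E[\max\kappa]$. The last two contain inverses of dense matrices that involve every sample. The conclusion of [1] singles out small $\beta$ together with large $\sigma^2$ as the remaining difficulty.

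Ciaramella, Nobile and Vanzan [3] later proposed a collective multigrid method, which is robust in experiments and has a two-level analysis in a model setting. Preconditioners for stochastic Galerkin discretizations with random controls are studied in [4, 5, 6]. For the forward problem, Feischl and Peterseim [7] compress the expected solution operator, and Cârstea [8] shows that its principal symbol is governed by $\mathbb E[1/\kappa]$. Wan and Yu [9] analyse a preconditioner for log-normal fields of small variance. We know of no earlier result that gives bounds uniform in both $\beta$ and $\sigma$ for a preconditioner using a fixed number of solves per sample.

We obtain the following results. Here $\gamma$ is the weight of the variance of the state in the objective.

- **Robustness in $\beta$ and $h$ (Theorem 5.6).** For Lipschitz realizations and any positive quadrature formula, we construct an explicit preconditioner for both control spaces. Its spectral bounds depend on the samples only through one computable number.
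- **Robustness in $\sigma$ (Theorem 5.8, the main result).** For the log-normal fields of Assumption 2, the bounds are independent of $\beta$, $h$, $N$ and $\sigma$, provided $h\le\min\{1,1/\sigma\}$ and the quadrature is accurate enough. In this setting the condition number of $P_{\rm OP}$ is at least of order $e^{\sigma^2/4}$ as $N\to\infty$ (Proposition 6.1).
- **Arbitrary samples (Theorem 5.10).** Without any assumption on the distribution or on the accuracy of the quadrature, the iteration count is polynomial in the Lipschitz constant of $\log\kappa$. This needs linear elements on a sufficiently fine nonobtuse mesh.
- **Absolute constants (Theorem 6.2).** Under the hypotheses of [1] alone, a change of norms makes all four constants of [1, Theorem 6.5] absolute.

The first three results need more regularity than the continuity assumed in [1], and their bounds deteriorate with $1+\gamma$. The fourth has neither restriction, but it becomes a practical method only in combination with the others.

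The construction uses the block-diagonal framework of [10] and the fictitious space technique of Nepomnyaschikh and Xu [11, 12]. The main new step is to identify the norm that the Schur complement induces on the mean of the adjoint variable. For log-normal fields it is equivalent to $e^{-\sigma^2}\|(-\Delta_h+1+\sigma^2)\,\cdot\,\|_{L^2}$, uniformly in $\sigma$. No elliptic regularity or quasi-uniformity is needed.

Sections 2, 3 and 4 present the notation, the model problem and its discretization. Section 5 constructs and analyses the algebraic preconditioners. Section 6 treats the Hilbert space formulation and the comparison with $P_{\rm OP}$.

## 2. Notation

Let $D\subset\mathbb R^d$, $d\in\{1,2,3\}$, be a bounded Lipschitz polytope and $(\Omega,\mathcal F,\mathbb P)$ a complete probability space. We write $\|\cdot\|_O$ for the $L^2$ norm on a set $O$, and $\operatorname{Lip}(v;O)$ for the Euclidean Lipschitz constant of $v$ on $O$. The space $Y:=H^1_0(D)$ has norm $\|\nabla v\|_D$, and its elements are extended by zero outside $D$.

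For a symmetric positive definite matrix $X$ we set $\|z\|_X^2:=z^\top Xz$. Matrix inequalities refer to quadratic forms, and $\operatorname{spec}$ denotes the spectrum. If $L$ has full row rank, then

$$\|p\|^2_{(LX^{-1}L^\top)^{-1}}=\min\{\|z\|_X^2:\ Lz=p\}.\tag{2.1}$$

We write $a\lesssim b$ for $a\le Cb$, and $a\simeq b$ if also $b\lesssim a$. Generic constants $C$ depend only on $D$, the polynomial degree, the shape regularity of the mesh and a fixed cutoff function. Under Assumption 2 they may also depend on the correlation function. They never depend on $\beta,\gamma,\sigma,h,N$, or on the length $\varepsilon$ introduced below.

## 3. Problem setting

Set $a_\omega(y,v):=\int_D\kappa(\cdot,\omega)\nabla y\cdot\nabla v$. Throughout we use the hypothesis under which the OCP is shown to be well posed in [1].

**Assumption 1 (General fields).** The map $\omega\mapsto\kappa(\cdot,\omega)\in C^0(\overline D)$ is measurable, almost all realizations are positive, and $\max_{\overline D}\kappa$ and $1/\min_{\overline D}\kappa$ belong to $L^2(\Omega)$.

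Let $U$ be $L^2(D)$ or $Y$. Given $f\in Y^\star$, $y_d\in L^2(D)$, $\beta>0$ and $\gamma\ge0$, the OCP is

$$\min_{u\in U}\ \tfrac12\mathbb E\|y_\omega-y_d\|_D^2+\tfrac\gamma2\mathbb E\|y_\omega-\mathbb E[y]\|_D^2+\tfrac\beta2\|u\|_U^2,$$

where $y_\omega\in Y$ solves $a_\omega(y_\omega,v)=\langle f,v\rangle+(u,v)_U$ for all $v\in Y$.

The bounds that are uniform in the variance concern the following class.

**Assumption 2 (Log-normal fields).** We have $\kappa=e^{\sigma g}$ with $\sigma\ge0$, where $g$ is a centred Gaussian field on $\overline D$ with almost surely Lipschitz realizations. Its covariance $c$ satisfies, for some $c_0>0$,

$$c(x,x)=1,\qquad 1-c(x,y)\ge c_0|x-y|^2\qquad\text{for all }x,y\in\overline D.$$

An example is $c(x,y)=\exp(-|x-y|^2/L^2)$, the covariance underlying the experiments of [1].

We use two classical facts [13]. By Fernique's theorem, $\Gamma:=\operatorname{Lip}(g;\overline D)$ satisfies $\mathbb E[e^{t\Gamma^2}]<\infty$ for some $t>0$. By the Cameron–Martin formula, if $X$ is a linear combination of point values of $g$ and $F\ge0$ is measurable, then

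$$\mathbb E[e^{X}F(g)]=e^{\operatorname{Var}[X]/2}\,\mathbb E\big[F\big(g+\operatorname{Cov}(X,g(\cdot))\big)\big].\tag{3.1}$$

## 4. Discretization

### 4.1. Discretization in probability

We replace $\mathbb E$ by $\widehat{\mathbb E}[X]:=\sum_{i=1}^N\zeta_iX(\omega_i)$, where $\zeta_i>0$ and $\sum_i\zeta_i=1$.

### 4.2. Discretization in space

Let $Y^h\subset Y$ be the Lagrange finite element space of fixed degree on a conforming, shape-regular simplicial mesh whose elements have diameter at most $h$. For $d=1$, shape regularity means that adjacent intervals have comparable lengths. We identify functions of $Y^h$ with their coefficient vectors and denote nodal interpolation by $I_h$.

Each interior node $z_n$ has a basis function $\varphi_n$ with support $\Delta_n$. We set $m_n:=\|\varphi_n\|_D^2$ and $h_n:=\max_{x\in\Delta_n}|x-z_n|\le h$. Let $M_s$ be the mass matrix, $K$ the stiffness matrix of the Laplacian, and $A_\omega$ that of $a_\omega$. Scaling gives

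$$M_s\simeq\operatorname{diag}(m_n),\qquad h_n\|\nabla\varphi_n\|_D\lesssim m_n^{1/2}.\tag{4.1}$$

Set $\Lambda:=M_s$ if $U=L^2(D)$ and $\Lambda:=K$ if $U=Y$. Define

$$A:=\operatorname{diag}(\zeta_iA_{\omega_i}),\qquad E:=(\zeta_1I,\dots,\zeta_NI),\qquad M_\gamma:=(1+\gamma)\operatorname{diag}(\zeta_iM_s)-\gamma E^\top M_sE.$$

Thus $E$ computes the sample mean, and $M_0\le M_\gamma\le(1+\gamma)M_0$. The matrix of the optimality system [1, Section 4] and its Schur complement are

$$\mathscr S=\begin{pmatrix}M_\gamma&0&A\\0&\beta\Lambda&-\Lambda E\\A&-E^\top\Lambda&0\end{pmatrix},\qquad S_\gamma=AM_\gamma^{-1}A+\beta^{-1}E^\top\Lambda E.$$

Eliminating the state and the adjoint gives the reduced Hessian

$$H=\beta\Lambda+\Lambda Q_\gamma\Lambda,\qquad Q_\gamma:=EA^{-1}M_\gamma A^{-1}E^\top.$$

Fix a length $\varepsilon$ with $h\le\varepsilon\le1$, and for $v\in Y^h$ put

$$[v]_n:=m_n^{-1/2}|(Kv)_n|+\varepsilon^{-1}\|\nabla v\|_{\Delta_n}+\varepsilon^{-2}\|v\|_{\Delta_n}.$$

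**Lemma 4.1 (Local estimates).** *Let $v\in Y^h$.*

*(a) If $\varepsilon\operatorname{Lip}(\log\kappa;\Delta_n)\le\ell$, then*
$$m_n^{-1/2}\big|\kappa(z_n)^{-1}(A_\omega v)_n-(Kv)_n\big|\lesssim e^\ell\varepsilon^{-1}\|\nabla v\|_{\Delta_n}.$$

*(b) If $\chi\in C^2(\mathbb R^d)$ and $|\nabla^k\chi|\lesssim\varepsilon^{-k}$ for $k=0,1,2$, then $[I_h(\chi v)]_n\lesssim[v]_n$.*

*Proof.* The difference in (a) equals $\int_{\Delta_n}(\kappa/\kappa(z_n)-1)\nabla v\cdot\nabla\varphi_n$. On $\Delta_n$ we have $|\kappa/\kappa(z_n)-1|\le e^{\ell h_n/\varepsilon}-1\le e^\ell h_n/\varepsilon$. Hence (a) follows from (4.1).

For (b), let $l(x):=\nabla\chi(z_n)\cdot(x-z_n)$. On $\Delta_n$ we have $I_h(\chi v)=\chi(z_n)v+v(z_n)l+\xi$, where

$$\xi:=I_h\big((\chi-\chi(z_n))(v-v(z_n))+v(z_n)(\chi-\chi(z_n)-l)\big).$$

Taylor's formula and inverse estimates give

$$h_n^{-1}\|\xi\|_{\Delta_n}+\|\nabla\xi\|_{\Delta_n}\lesssim h_n\big(\varepsilon^{-1}\|\nabla v\|_{\Delta_n}+\varepsilon^{-2}\|v\|_{\Delta_n}\big).$$

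Since $\nabla l$ is constant, $\int\nabla l\cdot\nabla\varphi_n=0$. Therefore $(KI_h(\chi v))_n=\chi(z_n)(Kv)_n+\int\nabla\xi\cdot\nabla\varphi_n$, and (4.1) bounds the first term of $[I_h(\chi v)]_n$. The other two terms follow from the same decomposition, using $h_n\le\varepsilon$ and $|v(z_n)|\,|\Delta_n|^{1/2}\lesssim\|v\|_{\Delta_n}$. ∎

## 5. Algebraic preconditioners

In this section $\log\kappa(\cdot,\omega_i)$ is assumed to be Lipschitz on $\overline D$ for every $i$. We consider preconditioners $\mathcal P:=\operatorname{diag}(M_\gamma,\beta\Lambda,\widehat S)$ with $\widehat S$ symmetric positive definite. The following fact reduces their analysis to that of $\widehat S$; see [10] and [1, Lemma 5.1].

**Lemma 5.1.** *The eigenvalues of $\mathcal P^{-1}\mathscr S$ are $1$ and $\frac12(1\pm\sqrt{1+4s})$, where $s\in\operatorname{spec}(\widehat S^{-1}S_\gamma)$.*

### 5.1. A Schur complement approximation based on the mean

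The parameter $\beta$ enters $S_\gamma$ only through the mean $Ep$. We therefore split $p$ into a part with zero mean and a lifting of its mean.

Let $\widetilde S:=\operatorname{diag}(\zeta_iA_{\omega_i}M_s^{-1}A_{\omega_i})$. Given a matrix $\Psi$ with $E\Psi=I$ and a symmetric positive definite matrix $W$ acting on $Y^h$, define

$$\widehat S^{-1}:=(I-\Psi E)\widetilde S^{-1}(I-\Psi E)^\top+\Psi W_\beta^{-1}\Psi^\top,\qquad W_\beta:=W+\beta^{-1}\Lambda.\tag{5.1}$$

For the reduced Hessian we use

$$\widehat H:=\beta\Lambda+\Lambda W^{-1}\Lambda,\qquad\text{so that}\qquad\widehat H^{-1}=\beta^{-1}W_\beta^{-1}W\Lambda^{-1}.$$

**Lemma 5.2 (Reduction to two inequalities).** *Suppose that, with $C_L,C_T\ge1$,*

$$\|\Psi v\|^2_{\widetilde S}\le C_L\|v\|_W^2,\qquad\|Ep\|_W^2\le C_T\|p\|^2_{\widetilde S}\qquad\text{for all }v,p.$$

*Then, for every $\beta>0$,*

$$\operatorname{spec}(\widehat S^{-1}S_\gamma)\subset\Big[\frac1{2(1+\gamma)C_T},\,5C_LC_T\Big],\qquad\operatorname{spec}(\widehat H^{-1}H)\subset\Big[\frac1{C_L},\,(1+\gamma)C_T\Big].$$

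*Proof.* By (2.1),

$$\|p\|^2_{\widehat S}=\min\{\|q\|^2_{\widetilde S}+\|v\|^2_{W_\beta}:\ p=(I-\Psi E)q+\Psi v\}.$$

The choice $q=p$, $v=Ep$ gives $\widehat S\le(1+C_T)S_0$. Conversely, every admissible pair satisfies $Ep=v$ and

$$\|p\|_{\widetilde S}\le(1+\sqrt{C_LC_T})\|q\|_{\widetilde S}+\sqrt{C_L}\,\|v\|_W.$$

The Cauchy–Schwarz inequality gives $S_0\le5C_LC_T\widehat S$. The first inclusion follows from $(1+\gamma)^{-1}S_0\le S_\gamma\le S_0$.

Next, $Q_0=E\widetilde S^{-1}E^\top$, so (2.1) gives

$$\|v\|^2_{Q_0^{-1}}=\min\{\|p\|^2_{\widetilde S}:\ Ep=v\}.\tag{5.2}$$

The first hypothesis thus yields $Q_0\ge C_L^{-1}W^{-1}$, and the second yields $Q_0\le C_TW^{-1}$. We conclude with $Q_0\le Q_\gamma\le(1+\gamma)Q_0$. ∎

We now construct $\Psi$ and $W$ on a lattice of width $\varepsilon$. For $j\in\mathbb Z^d$ let

$$B_j(t):=\varepsilon j+[-t\varepsilon,t\varepsilon]^d,\qquad D_j:=B_j(3)\cap\overline D,\qquad\mathcal N_j:=\{n:z_n\in B_j(2)\}.$$

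The set $J:=\{j:D_j\ne\emptyset\}$ has $|J|\lesssim\varepsilon^{-d}$ elements. The families $(D_j)$ and $(\mathcal N_j)$ cover $\overline D$ and the interior nodes, respectively, with bounded overlap. Moreover, $\Delta_n\subset D_j$ for $n\in\mathcal N_j$.

For $j\in J$, choose $x_j\in D_j$ and set

$$r_j(\omega):=1/\kappa(x_j,\omega),\qquad\rho_j^2:=\widehat{\mathbb E}[r_j^2].$$

Fix a nonnegative $\chi\in C^2(\mathbb R^d)$, supported in $[-1,1]^d$, whose integer translates sum to one. Put $\chi_j(x):=\chi(x/\varepsilon-j)$. We define

$$(\Psi v)_i:=\sum_{j\in J}\frac{r_j(\omega_i)^2}{\rho_j^2}\,I_h(\chi_jv),\qquad\|v\|_W^2:=\sum_{j\in J}\rho_j^{-2}|v|_j^2,\tag{5.3}$$

where

$$|v|_j^2:=\sum_{n\in\mathcal N_j}m_n^{-1}(Kv)_n^2+\varepsilon^{-2}\|\nabla v\|_{D_j}^2+\varepsilon^{-4}\|v\|^2_{D_j}.$$

Then $E\Psi=I$, every block of $\Psi$ is diagonal, and $W$ is sparse. Applying $\widehat S^{-1}$ takes two solves with each $A_{\omega_i}$, in parallel over $i$, and one solve with the sparse matrix $W_\beta$, whose size does not depend on $N$.

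The remaining quantities are needed only for the analysis. Let

$$\ell_j:=\varepsilon\operatorname{Lip}(\log\kappa;D_j),\qquad R_j:=r_je^{13\ell_j},$$

with $R_j:=0$ for $j\notin J$. Since $\operatorname{diam}D_j\le11\varepsilon$,

$$r_je^{-11\ell_j}\le1/\kappa\le r_je^{11\ell_j}\quad\text{on }D_j.\tag{5.4}$$

With $e_1$ the first unit vector, define for $j\in J$

$$w_j:=\max_{\mu,\nu\in\mathbb N_0}(1+\mu)^2(1+\nu)^2\sqrt{R_{j-\mu e_1}R_{j+\nu e_1}},\qquad w_*:=\max_{k\in J}w_k,\qquad V_j:=w_jw_*.$$

Note that $w_j\ge R_j$, so that $V_j\ge R_j^2\ge r_j^2$. Finally, set

$$\Theta:=\max_{j\in J}\frac{\widehat{\mathbb E}[V_j]}{\widehat{\mathbb E}[r_j^2]}\ge1.$$

This number does not depend on the mesh, on $\beta$ or on $\gamma$.

**Lemma 5.3 (Stability of the lifting).** *For all $v\in Y^h$,*

$$\|\Psi v\|^2_{\widetilde S}\lesssim\max_{j\in J}\frac{\widehat{\mathbb E}[R_j^2]}{\rho_j^2}\,\|v\|_W^2\le\Theta\|v\|_W^2.$$

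*Proof.* The vector $A_\omega I_h(\chi_jv)$ vanishes outside $\mathcal N_j$. For $n\in\mathcal N_j$, both parts of Lemma 4.1 and (5.4) give

$$m_n^{-1/2}|(A_\omega I_h(\chi_jv))_n|\lesssim r_j^{-1}e^{12\ell_j}[v]_n.$$

We also have $\sum_{n\in\mathcal N_j}[v]_n^2\lesssim|v|_j^2$. By (4.1) and bounded overlap,

$$\|\Psi v\|^2_{\widetilde S}\lesssim\sum_{j\in J}\widehat{\mathbb E}\Big[\frac{r_j^4}{\rho_j^4}\,r_j^{-2}e^{24\ell_j}\Big]|v|_j^2\le\sum_{j\in J}\frac{\widehat{\mathbb E}[R_j^2]}{\rho_j^2}\,\rho_j^{-2}|v|_j^2.\qquad∎$$

The second inequality of Lemma 5.2 rests on a weighted inequality of Hardy type. Its weight $w_j$ is a geometric mean of the resistances found on the two sides of the cell. This is what will make the bounds uniform in $\sigma$.

**Lemma 5.4 (Two-sided Hardy inequality).** *For every sample and every $v\in Y$,*

$$\sum_{j\in J}w_j^{-1}\|v\|^2_{D_j}\lesssim\varepsilon^2a_\omega(v,v).$$

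*Proof.* Let $\eta_k^2:=\int_{D_k}\kappa|\nabla v|^2$. Integrate $\partial_1v$ along the half-lines that leave $D_j$ in the direction $-e_1$. The Cauchy–Schwarz inequality and (5.4) give

$$\|v\|_{D_j}\le6\varepsilon\sum_{\mu\ge0}\|\nabla v\|_{D_{j-\mu e_1}}\le6\varepsilon\sum_{\mu\ge0}\sqrt{R_{j-\mu e_1}}\;\eta_{j-\mu e_1}.$$

The same bound holds in the direction $+e_1$. Multiplying the two bounds, we obtain

$$w_j^{-1}\|v\|_{D_j}^2\le36\varepsilon^2\sum_{\mu,\nu\ge0}\frac{\eta_{j-\mu e_1}\,\eta_{j+\nu e_1}}{(1+\mu)^2(1+\nu)^2}.$$

Now sum over $j$, and use $\sum_j\eta_{j-\mu e_1}\eta_{j+\nu e_1}\le\sum_k\eta_k^2\lesssim a_\omega(v,v)$. ∎

**Lemma 5.5 (Stability of the mean).** *For all $p\in(Y^h)^N$, we have $\|Ep\|_W^2\lesssim\Theta\|p\|^2_{\widetilde S}$.*

*Proof.* Fix a sample and $v\in Y^h$, and let $F:=\|A_\omega v\|_{M_s^{-1}}$. Lemma 5.4 gives $\|v\|_D^2\lesssim\varepsilon^2w_*a_\omega(v,v)$. Since $a_\omega(v,v)\le F\|v\|_D$, it follows that

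$$a_\omega(v,v)\lesssim\varepsilon^2w_*F^2.\tag{5.5}$$

By Lemma 4.1(a) and (5.4),

$$\sum_{n\in\mathcal N_j}\frac{(Kv)_n^2}{m_n}+\varepsilon^{-2}\|\nabla v\|_{D_j}^2\lesssim R_j^2\sum_{n\in\mathcal N_j}\frac{(A_\omega v)_n^2}{m_n}+\varepsilon^{-2}e^{2\ell_j}\|\nabla v\|^2_{D_j}.\tag{5.6}$$

Moreover, $e^{2\ell_j}\|\nabla v\|_{D_j}^2\le R_j\int_{D_j}\kappa|\nabla v|^2$. Add $\varepsilon^{-4}\|v\|^2_{D_j}$ to (5.6), divide by $V_j=w_jw_*$ and sum over $j$. Using $R_j\le w_j\le w_*$, Lemma 5.4 and (5.5), we find

$$\sum_{j\in J}\frac{|v|_j^2}{V_j}\lesssim F^2+\frac{a_\omega(v,v)}{\varepsilon^2w_*}\lesssim F^2.\tag{5.7}$$

Since $|\cdot|_j$ is a seminorm, the triangle and Cauchy–Schwarz inequalities give

$$|Ep|_j^2\le\widehat{\mathbb E}[V_j]\;\widehat{\mathbb E}\big[|p_\omega|_j^2/V_j\big].$$

Divide by $\rho_j^2$, sum over $j$, and apply (5.7) to each component $p_\omega$ of $p$. ∎

Lemmas 5.1, 5.2, 5.3 and 5.5 prove the following theorem.

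**Theorem 5.6 (Spectrum of the preconditioned system).** *Let the sampled realizations of $\log\kappa$ be Lipschitz, let $h\le\varepsilon\le1$, and let $\Psi$ and $W$ be given by (5.3). For either control space, every positive quadrature formula, and all $\beta>0$ and $\gamma\ge0$,*

$$\operatorname{spec}(\widehat S^{-1}S_\gamma)\subset\Big[\frac1{C(1+\gamma)\Theta},\,C\Theta^2\Big],\qquad\operatorname{spec}(\widehat H^{-1}H)\subset\Big[\frac1{C\Theta},\,C(1+\gamma)\Theta\Big].$$

*Every eigenvalue $\lambda$ of $\mathcal P^{-1}\mathscr S$ satisfies $(C(1+\gamma)\Theta)^{-1}\le|\lambda|\le C\Theta$.*

### 5.2. Log-normal fields of arbitrary variance

In this subsection Assumption 2 holds and

$$\varepsilon:=1/\max\{1,\sigma\}.$$

We have $\mathbb E[r_j^2]=e^{2\sigma^2}$. The next lemma shows that $\mathbb E[V_j]$ has the same size, although $V_j$ contains a maximum over the whole domain.

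**Lemma 5.7 (Moment bounds).** *For $j\in J$ and $1\le\tau\le2$,*

$$\|V_j\|_{L^\tau(\Omega)}\lesssim e^{2\tau\sigma^2},\qquad\mathbb E\Big[\frac{V_j^2}{\sum_{k\in J}r_k^2}\Big]\lesssim e^{2\sigma^2}.$$

*Proof.* Since the variance is constant,

$$c(z,x)-c(z,y)=\mathbb E\big[\big(g(z)-\tfrac12g(x)-\tfrac12g(y)\big)(g(x)-g(y))\big].$$

Consequently,

$$|c(z,x)-c(z,y)|\le\mathbb E[\Gamma^2]\max\{|z-x|,|z-y|\}\,|x-y|.\tag{5.8}$$

Take $j_1,\dots,j_4\in J$, not necessarily distinct, and set

$$\bar r:=\prod_{k=1}^4r_{j_k}^{1/4},\qquad\bar\ell:=\sum_{k=1}^4\ell_{j_k},\qquad\delta:=\max_{k,l}|j_k-j_l|,\qquad\theta:=\max_{k,l}|x_{j_k}-x_{j_l}|.$$

We claim that

$$\mathbb E[\bar r^{\,b}e^{13\bar\ell}]\lesssim e^{b^2\sigma^2/2}e^{-\delta}\qquad\text{for }2\le b\le4.\tag{5.9}$$

Indeed, $\bar r^{\,b}=e^X$ with $X:=-\frac{b\sigma}4\sum_kg(x_{j_k})$. Assumption 2 gives $\operatorname{Var}[X]\le b^2\sigma^2(1-c_0\theta^2/8)$. In (3.1), the field $g$ is shifted by $-\frac{b\sigma}4\sum_kc(x_{j_k},\cdot)$. By (5.8) and $\varepsilon\sigma\le1$, the shifted value of each $\ell_{j_k}$ is at most

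$$\varepsilon\sigma\big(\Gamma+b\sigma\,\mathbb E[\Gamma^2](\theta+11\varepsilon)\big)\le\Gamma+C(1+\sigma\theta).\tag{5.10}$$

Hence

$$\mathbb E[\bar r^{\,b}e^{13\bar\ell}]\lesssim\mathbb E[e^{52\Gamma}]\;e^{b^2\sigma^2/2}\exp\big(-\tfrac{c_0}4(\sigma\theta)^2+C\sigma\theta\big)\lesssim e^{b^2\sigma^2/2}e^{-\sigma\theta}.$$

If $\sigma\ge1$, then $\delta\le\sigma\theta+11$. If $\sigma<1$, then $\varepsilon=1$ and $\delta\lesssim1$. This proves (5.9).

Now bound the maxima in $V_j=w_jw_*$ by sums. The terms are indexed by those $k\in J$ and $\mu,\nu,\mu',\nu'\in\mathbb N_0$ for which

$$(j-\mu e_1,\ j+\nu e_1,\ k-\mu'e_1,\ k+\nu'e_1)\in J^4.$$

Let $\bar r,\bar\ell,\delta$ refer to this quadruple. Both $j$ and $k$ lie in its convex hull, so $\mu,\nu,\mu',\nu'$ and $|j-k|$ are all at most $\delta$. Therefore

$$V_j\le\sum(1+\delta)^8\,\bar r^{\,2}e^{13\bar\ell/2},$$

and at most $C(1+t)^{d+4}$ terms have $\delta\le t$. In particular, $\sum(1+\delta)^8e^{-\delta/2}\lesssim1$.

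Minkowski's inequality and (5.9) with $b=2\tau$ give the first bound. For the second, $\bar r\le(\sum_kr_k^2)^{1/2}$ implies

$$V_j\Big(\sum_kr_k^2\Big)^{-1/2}\le\sum(1+\delta)^8\,\bar r\,e^{13\bar\ell/2}.$$

Apply Minkowski's inequality in $L^2(\Omega)$ and (5.9) with $b=2$. ∎

Besides plain Monte Carlo, we consider independent nodes $\omega_i$ drawn from the measure $\pi\,d\mathbb P$, with weights $\zeta_i\propto1/\pi(\omega_i)$, where

$$\pi:=\frac12+\frac{e^{-2\sigma^2}}{2|J|}\sum_{k\in J}r_k^2.\tag{5.11}$$

By (3.1), such a sample is obtained by drawing $g$ and, with probability $1/2$, subtracting $2\sigma c(x_k,\cdot)$ for a uniformly chosen $k\in J$. The weights are positive, and $\widehat{\mathbb E}[X]\to\mathbb E[X]$ almost surely for every integrable $X$. Mixtures of shifts at random locations are known from rare event simulation [14, 15], and the term $1/2$ is the defensive component of [16].

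**Theorem 5.8 (Robustness with respect to the variance).** *Let Assumption 2 hold, let $h\le\varepsilon=1/\max\{1,\sigma\}$, and let $U=L^2(D)$ or $U=Y$. Suppose that the quadrature formula, possibly after multiplying all weights by a common factor, integrates the $2|J|$ variables $r_j^2$ and $V_j$ with relative error at most $1/2$. Then*

$$\operatorname{spec}(\widehat S^{-1}S_\gamma)\subset\Big[\frac1{C(1+\gamma)},\,C\Big],\qquad\operatorname{spec}(\widehat H^{-1}H)\subset\Big[\frac1C,\,C(1+\gamma)\Big],$$

*and every eigenvalue $\lambda$ of $\mathcal P^{-1}\mathscr S$ satisfies*

$$\frac1{C(1+\gamma)}\le|\lambda|\le C,$$

*with $C$ independent of $\beta,\gamma,\sigma,h$ and $N$.*

*For $\alpha\in(0,1)$, the quadrature hypothesis holds with probability at least $1-\alpha$ in each of the following cases:*

1. *the importance sampling formula (5.11), with $N\ge C\alpha^{-1}(1+\sigma)^{2d}$;*
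2. *plain Monte Carlo, with $N\ge\big(C\alpha^{-1}(1+\sigma)^d\big)^{1/(\tau-1)}e^{2\tau\sigma^2}$ for some $\tau\in(1,2]$.*

*Proof.* Rescaling the weights does not change $\Theta$. The hypothesis and Lemma 5.7 therefore give

$$\Theta\le3e^{-2\sigma^2}\max_j\mathbb E[V_j]\lesssim1,$$

and Theorem 5.6 yields the spectral bounds.

Let $X$ be $r_j^2$ or $V_j$. Then $0\le X\le V_j$ and $\mathbb E[X]\ge e^{2\sigma^2}$. It suffices to show that the quadrature error for $X$ is at most $\frac12e^{2\sigma^2}$.

In case 1, use the weights $1/(N\pi(\omega_i))$. The estimator is unbiased. By Lemma 5.7, its variance is at most

$$\frac1N\mathbb E\Big[\frac{V_j^2}{\pi}\Big]\le\frac{2|J|e^{2\sigma^2}}N\,\mathbb E\Big[\frac{V_j^2}{\sum_kr_k^2}\Big]\lesssim\frac{|J|e^{4\sigma^2}}N.$$

Chebyshev's inequality and a union bound give a failure probability of at most $C|J|^2/N$.

In case 2, we use the inequality $\mathbb E|\sum_iZ_i|^\tau\le2\sum_i\mathbb E|Z_i|^\tau$ for independent centred variables and $1\le\tau\le2$ [17]. Together with Markov's inequality and Lemma 5.7, it bounds the failure probability by

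$$C|J|N^{1-\tau}e^{2\tau^2\sigma^2-2\tau\sigma^2}=C|J|\big(e^{2\tau\sigma^2}/N\big)^{\tau-1}.$$

Both claims follow from $|J|\lesssim(1+\sigma)^d$. ∎

The favourable event does not involve $h$, $\beta$ or $\gamma$. One set of samples thus serves all admissible meshes and all regularization parameters. For fixed $\gamma$, MINRES reduces the preconditioned residual by a given factor in a bounded number of steps.

Under the hypotheses of Theorem 5.8, the solve with $W_\beta$ reduces to two second-order problems. All $\rho_j$ lie within a factor $\sqrt3$ of $\rho:=\max_j\rho_j$. By (4.1),

$$W\simeq\rho^{-2}\big(KM_s^{-1}K+\varepsilon^{-2}K+\varepsilon^{-4}M_s\big).$$

Diagonalizing $K$ and $M_s$ simultaneously then shows that

$$W_\beta\simeq\rho^{-2}(K+s_1M_s)M_s^{-1}(K+s_2M_s),\tag{5.12}$$

where

$$s_1=s_2=\varepsilon^{-2}+\frac{\rho}{\sqrt\beta}\quad\text{if }U=L^2(D),\qquad s_1=\varepsilon^{-2}+\frac{\rho^2}\beta,\quad s_2=\frac{\varepsilon^{-4}}{s_1}\quad\text{if }U=Y.$$

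The first case is a factorization of the type introduced by Pearson and Wathen [18]. Replacing $W_\beta$ or $\widetilde S$ in (5.1) by a spectrally equivalent matrix gives a spectrally equivalent $\widehat S$. Hence the bounds on $\widehat S$ and $\mathcal P$ in Theorem 5.8 remain valid with (5.12).

### 5.3. Arbitrary quadrature formulae

We now drop Assumption 2 and every accuracy requirement on the quadrature. We assume instead that

$$h\le\varepsilon\le1,\qquad\varepsilon\operatorname{Lip}(\log\kappa(\cdot,\omega_i);\overline D)\le1\quad\text{for }i=1,\dots,N.\tag{5.13}$$

This allows contrasts that are exponentially large in $1/\varepsilon$. We also assume linear elements on a nonobtuse mesh, meaning that gradients of distinct barycentric coordinates of an element have a nonpositive scalar product.

The next lemma uses the truncation method for elliptic equations with $L^1$ data [19]. Contrast-independent bounds for finite element systems were obtained by other means in [20].

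**Lemma 5.9 (Flux bound).** *Under these assumptions, for every sample, every $v\in Y^h$ and every $j\in J$,*

$$\|\nabla v\|_{D_j}\lesssim\varepsilon^{1-d/2}r_jF,\qquad F:=\|A_\omega v\|_{M_s^{-1}}.$$

*Proof.* It suffices to treat an index $j$ that maximizes $\|\nabla v\|_{D_j}/r_j$. Write

$$B(t):=B_j(t),\qquad G:=\|\nabla v\|_{D_j},\qquad X:=\min_{b\in\mathbb R}\|v-b\|_{B(5)}.$$

By (5.13), $\kappa\simeq1/r_j$ on $B(6)\cap D$. This set is covered by boundedly many $D_k$ with $r_k\simeq r_j$, so maximality gives $\|\nabla v\|_{B(6)}\lesssim G$. We may assume $G>\varepsilon r_jF$, since otherwise the claim holds.

We first bound $G$ by $X$. If $B(4)\subset D$, let $b$ be the minimizer defining $X$. Otherwise let $b=0$. In the second case $B(4)$ contains a boundary point, so $v$ vanishes on a subset of $B(5)$ of measure $\gtrsim\varepsilon^d$. In both cases, $\|v-b\|_{B(5)}\lesssim X$.

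Let $0\le\eta\le1$ be a cutoff that equals one on $B(3)$, is supported in $B(4)$, and satisfies $|\nabla\eta|\lesssim1/\varepsilon$. Then $q:=I_h(\eta(v-b))$ belongs to $Y^h$ and is supported in $B(5)$. Elementwise inverse estimates give $\|q\|_D\lesssim X$ and $\|\nabla q-\eta\nabla v\|_D\lesssim X/\varepsilon$. From $a_\omega(v,q)\le F\|q\|_D$ we obtain $G^2\lesssim(r_jF+G/\varepsilon)X$. Hence

$$G\lesssim X/\varepsilon.\tag{5.14}$$

We next bound $X$. Let $\bar v$ be the mean of $v$ on $B(6)$. For $t>0$, let $\Phi$ be the projection of $\mathbb R$ onto $[\bar v-t,\bar v+t]$, and set $q_t:=I_h(\Phi(v)-\Phi(0))\in Y^h$.

On a nonobtuse mesh, $a_\omega(v,q_t)$ is a sum over edges of products of nodal differences, with nonnegative coefficients. Since $\Phi$ is nondecreasing and 1-Lipschitz, and $|q_t|\le2t$,

$$a_\omega(q_t,q_t)\le a_\omega(v,q_t)\lesssim tF.$$

Thus $\|\nabla q_t\|^2_{B(5)}\lesssim t\,r_jF$. Furthermore, $|s-\Phi(s)|\le(s-\bar v)^2/t$ for all $s$. Apply this at the vertices of the elements meeting $B(5)$, and pointwise outside $D$. Equivalence of norms on each element and the Sobolev–Poincaré inequality give

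$$\|v-q_t-\Phi(0)\|_{B(5)}\lesssim t^{-1}\|v-\bar v\|^2_{L^4(B(6))}\lesssim t^{-1}\varepsilon^{2-d/2}G^2.$$

Combining these bounds with the Poincaré inequality for $q_t$ on $B(5)$ and with (5.14), we get

$$G\le C(t\,r_jF)^{1/2}+Ct^{-1}\varepsilon^{1-d/2}G^2.$$

The choice $t=2C\varepsilon^{1-d/2}G$ proves the claim. ∎

**Theorem 5.10 (Polynomial iteration bound).** *Assume (5.13) and linear elements on a nonobtuse mesh. For either control space, every positive quadrature formula and every $\beta>0$, all eigenvalues of $\widehat H^{-1}H$ are at least $1/C$, and at most $|J|$ of them exceed $C(1+\gamma)\varepsilon^{-2d}$.*

*In exact arithmetic, the conjugate gradient method for $H$, preconditioned by $\widehat H$, reduces the $H$-norm of the error by a factor $\mathrm{Tol}\in(0,1)$ within*

$$C\sqrt{1+\gamma}\;\varepsilon^{-d}\log(2/\mathrm{Tol})$$

*iterations.*

*Proof.* By (5.13), $\ell_j\le1$ and $R_j\simeq r_j$. Lemma 5.3 and (5.2) give $Q_0\gtrsim W^{-1}$, which proves the lower bound.

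Let $\mathcal V:=\{v\in Y^h:\int_{D_j}v=0\text{ for all }j\in J\}$, a subspace of codimension at most $|J|$. Let $|\cdot|_{j,0}$ denote the seminorm $|\cdot|_j$ without its last term. The Poincaré inequality on $B_j(3)$ gives $|v|_j\lesssim|v|_{j,0}$ on $\mathcal V$. If $Ep\in\mathcal V$, the Cauchy–Schwarz inequality, (5.6) and Lemma 5.9 yield

$$\|Ep\|_W^2\lesssim\sum_{j\in J}\widehat{\mathbb E}\big[r_j^{-2}|p_\omega|_{j,0}^2\big]\lesssim(1+|J|\varepsilon^{-d})\|p\|^2_{\widetilde S}\lesssim\varepsilon^{-2d}\|p\|^2_{\widetilde S}.$$

By (5.2) and the min-max principle, at most $|J|$ eigenvalues of $Q_0W$ exceed $C\varepsilon^{-2d}$. Equivalently, $Q_0\le C\varepsilon^{-2d}W^{-1}$ on a subspace of codimension at most $|J|$. On the preimage of this subspace under $\Lambda$, we have $H\le C(1+\gamma)\varepsilon^{-2d}\widehat H$. This proves the eigenvalue count.

For the iteration bound, consider the product of the factors $1-\lambda/\lambda_k$ over the exceptional eigenvalues $\lambda_k$. It vanishes at those eigenvalues and has modulus at most one on $[1/C,\,C(1+\gamma)\varepsilon^{-2d}]$. Multiply it by the scaled Chebyshev polynomial of this interval and insert the result in the standard error bound of the method. ∎

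For any field $e^{\sigma g}$ with Lipschitz realizations and any fixed set of nodes, the iteration count is thus $O(\sigma^d)$ as $\sigma\to\infty$, on the meshes allowed by the theorem. This includes truncated Karhunen–Loève expansions with Lipschitz modes, whose variance need not be constant.

## 6. Preconditioning in a Hilbert setting

Let $U=Y$. We first recall the setting of [1, Section 6]. For $v\in Y$, define $\mathcal Ev$ by $a_\omega((\mathcal Ev)_\omega,z)=(v,z)_Y$ for all $z\in Y$. Let $\mathscr G:=\mathcal E(Y)$, with norm $\|y\|_{\mathcal A}^2:=\mathbb E[a_\omega(y_\omega,y_\omega)]$. By [1, Theorem 6.3], $\mathcal E:Y\to\mathscr G$ is an isomorphism of Hilbert spaces.

The optimality system is a saddle-point problem on $(\mathscr G\times Y)\times\mathscr G$, with forms

$$\mathcal C((y,u),(y',u')):=(y,y')_\gamma+\beta(u,u')_Y,\qquad\mathcal B((y,u),p):=\mathbb E[a_\omega(y_\omega,p_\omega)-(u,p_\omega)_Y],$$

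where $\|y\|_\gamma^2:=\mathbb E\|y_\omega\|_D^2+\gamma\,\mathbb E\|y_\omega-\mathbb E[y]\|_D^2$. Theorem 6.5 of [1] uses the squared norms

$$\|y\|_\gamma^2+\beta\|y\|_{\mathcal A}^2+\beta\|u\|_Y^2\qquad\text{and}\qquad\beta^{-1}\|p\|_{\mathcal A}^2.$$

With $T:=K\,\widehat{\mathbb E}[A_\omega^{-1}]\,K$, the resulting discrete system and preconditioner are

$$S_{\rm OP}=\begin{pmatrix}KQ_\gamma K&0&T\\0&\beta K&-T\\T&-T&0\end{pmatrix},\qquad P_{\rm OP}=\operatorname{diag}(KQ_\gamma K+\beta T,\ \beta K,\ \beta^{-1}T).$$

The next result shows that the dependence on the field in that theorem cannot be removed by a sharper analysis. Here $\operatorname{cond}$ is the ratio of the largest to the smallest modulus of an eigenvalue.

**Proposition 6.1 (Lower bound for $P_{\rm OP}$).** *Let Assumption 2 hold and $h\le1/\max\{1,\sigma\}$. For both sampling schemes of Theorem 5.8 and all $\beta>0$ and $\gamma\ge0$, almost surely*

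$$\liminf_{N\to\infty}\operatorname{cond}(P_{\rm OP}^{-1}S_{\rm OP})\gtrsim e^{\sigma^2/4}.$$

*Proof.* For $x=(v,v,0)$ we have $S_{\rm OP}x=(KQ_\gamma Kv,\beta Kv,0)$, and so $\|S_{\rm OP}x\|_{P_{\rm OP}^{-1}}\le\|x\|_{P_{\rm OP}}$. The smallest modulus is therefore at most one. Pairing $(0,v,0)$ with $(0,0,v)$ shows that the largest is at least $\|v\|_T/\|v\|_K$.

Take $\varepsilon=1/\max\{1,\sigma\}$ and $v=\varphi_n$ with $n\in\mathcal N_j$. By the Cauchy–Schwarz inequality and (5.4),

$$v^\top KA_\omega^{-1}Kv\ge\frac{\|v\|_K^4}{\|v\|_{A_\omega}^2}\ge r_je^{-11\ell_j}\|v\|_K^2.$$

The squared condition number is thus at least $\widehat{\mathbb E}[r_je^{-11\ell_j}]$, which converges almost surely to $\mathbb E[r_je^{-11\ell_j}]$. By (3.1) and the estimate (5.10) with $b=1$ and $\theta=0$, this limit is at least $e^{\sigma^2/2}\,\mathbb E[e^{-11(\Gamma+C)}]$. ∎

We replace the norms of [1] by

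$$\|(y,u)\|_{\mathcal X}^2:=\|y\|_\gamma^2+\beta\|\mathcal E^{-1}y\|_Y^2+\beta\|u\|_Y^2,\qquad\|p\|_{\mathcal Z}^2:=\beta^{-1}\|\mathbb E[p]\|_Y^2.$$

**Theorem 6.2 (Well-posedness with absolute constants).** *Under Assumption 1, $\|\cdot\|_{\mathcal X}$ and $\|\cdot\|_{\mathcal Z}$ are Hilbert norms on $\mathscr G\times Y$ and $\mathscr G$, respectively. For all $\beta>0$ and $\gamma\ge0$:*

1. *$\mathcal C(x,x')\le\|x\|_{\mathcal X}\|x'\|_{\mathcal X}$ for all $x,x'$;*
2. *$\mathcal C(x,x)\ge\frac12\|x\|_{\mathcal X}^2$ for all $x\in\operatorname{Ker}\mathcal B$;*
3. *$\|p\|_{\mathcal Z}\le\sup_{x\ne0}\mathcal B(x,p)/\|x\|_{\mathcal X}\le\sqrt2\,\|p\|_{\mathcal Z}$ for all $p\in\mathscr G$.*

*Proof.* We have $(\mathbb E[\mathcal Ev],v')_Y=(\mathcal Ev,\mathcal Ev')_{\mathcal A}$, and this form is bounded and coercive on $Y$. By the Lax–Milgram theorem, $\mathbb E:\mathscr G\to Y$ is an isomorphism. Assumption 1 also bounds $\|\mathcal Ev\|_\gamma$ by a multiple of $\|v\|_Y$. Both norms are therefore Hilbert norms.

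Item 1 is the Cauchy–Schwarz inequality. The other two follow from the identity

$$\mathcal B((y,u),p)=(\mathcal E^{-1}y-u,\ \mathbb E[p])_Y.$$

On the kernel we have $\mathcal E^{-1}y=u$, which gives item 2. The upper bound in item 3 is again the Cauchy–Schwarz inequality. The lower bound follows by taking $x=(0,-\mathbb E[p])$. ∎

The same proof applies with $\widehat{\mathbb E}$ and $Y^h$. In the unknowns $(\mathcal E^{-1}y,\,u,\,\widehat{\mathbb E}[p])$, the discrete system has the matrix

$$\mathscr S_Y:=\begin{pmatrix}KQ_\gamma K&0&K\\0&\beta K&-K\\K&-K&0\end{pmatrix},$$

and the new norms are represented by $\operatorname{diag}(H,\beta K,\beta^{-1}K)$. By Brezzi's theorem [21], the condition number of the preconditioned system is bounded in terms of the constants in items 1–3, hence by an absolute constant. The first block is the dense reduced Hessian, so Theorem 6.2 alone does not give a cheap method. Replacing $H$ by $\widehat H$ and using Theorems 5.6 and 5.8 gives the following.

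**Corollary 6.3.** *Let $U=Y$ and $\mathcal P_Y:=\operatorname{diag}(\widehat H,\beta K,\beta^{-1}K)$. Under the hypotheses of Theorem 5.6, $\operatorname{cond}(\mathcal P_Y^{-1}\mathscr S_Y)\lesssim(1+\gamma)\Theta^2$. Under those of Theorem 5.8, $\operatorname{cond}(\mathcal P_Y^{-1}\mathscr S_Y)\lesssim1+\gamma$.*

Applying $\mathcal P_Y^{-1}$ requires no solve with a sample matrix. Such solves occur only in products with $\mathscr S_Y$.

## 7. Conclusion

We constructed preconditioners for robust quadratic OCPs that couple the samples only through averages and one sparse deterministic matrix. For the log-normal fields of Assumption 2, their spectral bounds are uniform in the regularization parameter and in the variance, provided the mesh and the quadrature resolve the field. In the same regime, the operator preconditioner of [1] deteriorates exponentially in $\sigma^2$ as the number of samples grows. For arbitrary samples and sufficiently fine nonobtuse linear meshes, the iteration count remains polynomial in the Lipschitz constant of $\log\kappa$.

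The results are theoretical. We have not evaluated the constants numerically, and we measure cost in solves with the sample matrices. It remains open whether a preconditioner of the same cost can be made uniform in $\gamma$ and in the correlation length, or extended to fields that are only Hölder continuous.
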